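# Semimeasure Loss Bounds Prediction Error, and Valuing It Makes AIXI Weakly Asymptotically Optimal

Claude

*Autonomous unpublished manuscript*

**Abstract.** AIXI's belief distribution is a semimeasure, so part of its probability goes missing at each step. Wyeth and Hutter proposed reading this semimeasure loss as ignorance. We prove that it does measure ignorance. Fix any universal mixture with lower semicomputable weights. At every history and for every policy, tried or untried, its prediction error in a computable environment is at most a constant times the square root of its loss, divided by the posterior weight of that environment.

As a consequence, AIXI can be made to explore by changing only the utility of finite histories. Under geometric discounting, credit a history that stops at time $t$ with a reward of order $\sqrt t$ for each missing step. For every such mixture, the expected utility maximizer is then weakly asymptotically optimal in all computable non-terminating environments, and its value gaps sum to $O(\sqrt T)$.

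We prove converses when there are at least two actions and the rewards $0,\frac12,1$ are available. Under geometric discounting, no computable rate $o(\sqrt T)$ is attainable, and every bounded nonnegative credit fails, including that of the Choquet integral. Among computable discount functions, a suitable credit gives weak asymptotic optimality whenever any deterministic policy has it.

## 1 Introduction

AIXI [Hut05] maximizes expected returns under a mixture $\xi$ of all lower semicomputable environments. Some of these environments stop making predictions, so $\xi$ loses probability mass. Wyeth and Hutter [WH25] extended AIXI to utility functions on finite and infinite histories, which makes the value of the lost mass an explicit design choice. They interpreted the loss as ignorance and evaluated it pessimistically with the Choquet integral, leaving open whether this attitude is justified. We show that the choice determines whether AIXI learns to act optimally.

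**Motivation.** On its face, the semimeasure loss only records programs that run forever without output. It is not obvious that it has anything to do with the places where $\xi$ is wrong. Such a connection would matter most for actions that the agent has not tried, since the usual convergence theorems concern only the policy actually followed. This limitation is behind a central negative result of the field: AIXI can stop exploring too early and is not asymptotically optimal [Ors10, Ors13], and its behavior can depend forever on the choice of universal prior [LH15].

**Main contribution.** We work with finite action and percept sets, any universal mixture with lower semicomputable weights, and any computable true environment that never terminates.

1. The loss of $\xi$ bounds its squared prediction error, simultaneously for all histories, policies and horizons, up to a factor depending on the posterior weight of the truth (Theorem 3). This gives a confidence interval for the true value of every policy (Theorem 7).
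2. We give a utility function that does not depend on the prior, equals the ordinary return on every infinite history, and makes AIXI weakly asymptotically optimal. This requires a sublinear effective horizon. Under geometric discounting, the value gaps sum to $O(\sqrt T)$ (Theorem 8). Reversing the sign of the added term gives a conservative agent with a dual guarantee (Theorem 11).
3. Suppose there are at least two actions and the rewards $0,\frac12,1$ are available. Under geometric discounting, the Choquet agent and every normalization of $\xi$ fail (Theorem 12), and no computable rate $o(\sqrt T)$ is possible (Theorem 15). For computable discounting, the horizon condition is necessary for every deterministic policy (Theorem 14).

The key observation is that $\xi$ contains the hypothesis $\sqrt{\mu\xi}$, built from the truth $\mu$ and from $\xi$ itself. This hypothesis loses mass wherever the two disagree.

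## 2 Background

**Asymptotic optimality.** Hutter conjectured that AIXI is weakly asymptotically optimal, and Orseau refuted this [Ors10, Ors13]; see [LH11] for the history. The known positive results leave expected utility maximization under a single universal prior. They add exploration phases [LH11, Lat13, CCH19], sample from the posterior [LLOH16], maximize over a set of models [SH15], or use $\varepsilon$-greedy actions [KL26]. Our horizon condition is the one used for BayesExp [Lat13]. Our agent is an instance of the utility-based AIXI of [WH25], with one prior and one fixed utility function. We know of no earlier asymptotic optimality theorem over all computable environments for such an agent.

**Valuing the loss.** Martin et al. [MEH16] showed that shifting AIXI's rewards changes its attitude to termination, and that the conditional loss vanishes on-policy. Ebtekar and Cohen [EC26] obtain caution by extending the subjective reward range downward, and mention a very negative default for undefined rewards as an alternative. They also bound the cumulative on-policy loss; inequality (4) below is of the same kind. Our new ingredient is a *lower* bound on the loss, valid off-policy, in terms of the actual error.

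**Geometric means.** Normalized geometric means were used by Vovk [Vov87] and by Hutter and Muchnik [HM07] to bound sums of Hellinger distances along the observed sequence. We leave the geometric mean unnormalized and use the fact that a mixture inherits the loss of each component.

**Optimism and pessimism.** Sending unknown transitions to a fictitious state of high reward is a classical device in finite Markov decision processes [BT02, SL08]. The passage from confidence intervals to guarantees for optimistic or pessimistic agents is also standard; see [JYW21] for the latter. In those works the designer constructs the measure of uncertainty. Here the universal prior already contains one.

## 3 Mathematical Preliminaries

**Notation.** Let $\mathcal A$ and $\mathcal E$ be finite sets of actions and percepts, and let $\mathcal H=\mathcal A\times\mathcal E$. The empty history is $\epsilon$, and $h_{<t}\in\mathcal H^{t-1}$ is the history before time $t$. We abbreviate lower semicomputable as l.s.c. A policy $\pi$ assigns a probability distribution on $\mathcal A$ to every history, and need not be computable. We write $\pi(x|h)$ for the product of the probabilities that $\pi$ gives to the actions in a continuation $x$ of $h$.

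**Definition 1 (environments and universal mixtures).** An *environment* is a function $\nu:\mathcal H^*\to[0,1]$ with $\nu(h)\ge\sum_e\nu(hae)$ for all $h$ and $a$. It is *proper* if $\nu(\epsilon)=1$ and equality always holds. Let $\nu_1,\nu_2,\dots$ effectively enumerate the l.s.c. environments. A *universal mixture* is
$$\xi=\sum_i w_i\nu_i,\qquad\text{where } w_i>0,\quad \sum_iw_i\le1,\quad i\mapsto w_i\text{ is l.s.c.}$$
We write $w_\nu$ for the total weight of the indices of $\nu$, and $w_i(h)=w_i\nu_i(h)/\xi(h)$ for the posterior.

A universal mixture is itself a strictly positive l.s.c. environment. The conventional weights are $w_i=2^{-K(i)}$, where $K$ is prefix complexity. By a *computable environment* we always mean a proper one.

For $\nu(h)>0$, put $\nu^\pi(x|h)=\pi(x|h)\,\nu(hx)/\nu(h)$. The actions in $h$ need not have been chosen by $\pi$. Also put $\nu^\pi(x)=\pi(x|\epsilon)\nu(x)$.

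**Definition 2 (loss and error).** The $n$-step *loss* of $\xi$, and its *error* relative to $\nu$, are
$$L_n^\pi(h)=1-\sum_{x\in\mathcal H^n}\xi^\pi(x|h),\qquad d_n^\pi(\nu,h)=\sum_{x\in\mathcal H^n}\big|\nu^\pi(x|h)-\xi^\pi(x|h)\big|.$$

By the extension theorem of [WH25], $\xi^\pi(\cdot|h)$ defines a probability measure on finite and infinite continuations. Under it, the history stops after exactly $n$ more steps with probability $L^\pi_{n+1}(h)-L^\pi_n(h)$.

**Values and regret.** Fix discounts $\gamma_t\ge0$ with $0<\Gamma_t:=\sum_{k\ge t}\gamma_k<\infty$. Discounting is *geometric* if $\gamma_t=\gamma^t$ with $0<\gamma<1$. Fix any function $r:\mathcal H^*\to[0,1]$. In the standard case, $r(h)$ is the reward in the last percept of $h$. For $h\in\mathcal H^{t-1}$, the normalized recursive value is
$$V^\pi_\nu(h)=\sum_{n\ge0}\frac{\gamma_{t+n}}{\Gamma_t}\sum_{x\in\mathcal H^{n+1}}\nu^\pi(x|h)\,r(hx),\qquad V^*_\nu=\sup_\pi V^\pi_\nu.$$
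The *value gap* and *regret* of $\pi$ in a proper environment $\mu$ are
$$\Delta_t=V^*_\mu(h_{<t})-V^\pi_\mu(h_{<t})\in[0,1],\qquad \mathrm{Reg}_T=\sum_{t\le T}\Delta_t.$$
Following [LH11], $\pi$ is *weakly asymptotically optimal* if $\mathrm{Reg}_T/T\to0$ holds $\mu^\pi$-almost surely for every computable environment $\mu$. The averaging is needed: for computable discounting, no deterministic policy has $\Delta_t\to0$ in all of them [LH11, Thm. 8].

**Likelihood ratios.** Let $\mu$ be proper, $\zeta$ any environment, and $\tau$ any policy. Under $\mu^\tau$, the ratio $Z_t=\zeta(h_{<t})/\mu(h_{<t})$ is a nonnegative supermartingale with $Z_1\le1$. It therefore converges almost surely, and Jensen's and Ville's inequalities give
$$\mathbb E\sqrt{Z_t}\le1,\qquad \mu^\tau\big(\sup_tZ_t>1/\delta\big)\le\delta. \tag{1}$$

## 4 Semimeasure Loss as Ignorance

Let $\mu$ be an l.s.c. environment and put $\rho=\sqrt{\mu\xi}$. This function is l.s.c., and the Cauchy–Schwarz inequality gives
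$$\sum_e\rho(hae)\le\Big(\sum_e\mu(hae)\sum_e\xi(hae)\Big)^{1/2}\le\rho(h).$$
So $\rho$ occurs in the enumeration and $w_\rho>0$. For the conventional weights, $w_\rho\ge2^{-K(\mu)-O(1)}$, because an index for $\rho$ can be computed from one for $\mu$. Define
$$\kappa(h)=\frac{2}{w_\rho}\sqrt{\frac{\xi(h)}{\mu(h)}}.$$

**Theorem 3 (loss bounds error).** *Let $\xi$ be a universal mixture. There is a constant $C$, depending only on the mixture, such that the following hold for every history $h$, policy $\pi$ and horizon $n$.*

*(a) For every l.s.c. environment $\mu$ with $\mu(h)>0$,*
$$d_n^\pi(\mu,h)^2\le4\kappa(h)\,L_n^\pi(h).$$

*(b) Summing over all $i$ with $\nu_i(h)>0$,*
$$\sum_i w_i(h)^2\,d_n^\pi(\nu_i,h)^2\le C\,L_n^\pi(h).$$

*(c) Conversely, $L_n^\pi(h)\le d_n^\pi(\mu,h)$ for every proper $\mu$ with $\mu(h)>0$.*

**Proof.** Fix $h,\pi,n$, and let $x$ range over $\mathcal H^n$. Write $q_x=\xi^\pi(x|h)$ and $L=L_n^\pi(h)$. For an environment $\nu$, put
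$$\Lambda(\nu)=\nu(h)-\sum_x\pi(x|h)\,\nu(hx).$$
This is nonnegative by induction on $n$, and it commutes with countable nonnegative combinations. Hence every l.s.c. environment $\nu$ satisfies
$$\xi(h)L=\Lambda(\xi)\ge w_\nu\Lambda(\nu). \tag{2}$$

(a) Let $p_x=\mu^\pi(x|h)$ and $B=\sum_x\sqrt{p_xq_x}$. Then $\Lambda(\rho)=\sqrt{\mu(h)\xi(h)}\,(1-B)$, so (2) gives $1-B\le\kappa(h)L/2$. Both $p$ and $q$ have total mass at most one, so Cauchy–Schwarz gives
$$\Big(\sum_x|p_x-q_x|\Big)^2\le\sum_x(\sqrt{p_x}-\sqrt{q_x})^2\sum_x(\sqrt{p_x}+\sqrt{q_x})^2\le2(1-B)\cdot4.$$

(b) For $y,z\ge0$, let
$$\phi(y,z)=\min_{0\le s\le1}\big[(1-s)y+s^2z/2\big].$$
This function is computable and satisfies $0\le\phi(y,z)\le y$. As a minimum of linear functions with nonnegative coefficients, it is nondecreasing and superadditive. Hence the functions $\sigma_i=\phi(w_i\nu_i,\xi)$ are uniformly l.s.c. environments, and $\sigma=\sum_i\sigma_i\le\xi$ is an l.s.c. environment.

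For $y\le z$ with $z>0$, the minimum is attained at $s=y/z$. Thus $\sigma_i(h)=\xi(h)\,g(w_i(h))$, where $g(v)=v-v^2/2$.

Fix $i$ with $\nu_i(h)>0$, and put $v=w_i(h)$ and $v_x=w_i(hx)$. Then $q_xv_x=v\,\nu_i^\pi(x|h)$, so
$$\sum_xq_xv_x\le v,\qquad\sum_xq_x|v_x-v|=v\,d_n^\pi(\nu_i,h).$$
We have the identity $g(v_x)=v^2/2+(1-v)v_x-(v_x-v)^2/2$. Multiply it by $q_x$ and sum, using $\sum_xq_x\le1$. This gives
$$\frac{\Lambda(\sigma_i)}{\xi(h)}=g(v)-\sum_xq_xg(v_x)\ge\frac12\sum_xq_x(v_x-v)^2\ge\frac12v^2\,d_n^\pi(\nu_i,h)^2,$$
where the last step is Cauchy–Schwarz. Sum over $i$ and apply (2) to $\sigma$. This proves (b) with $C=2/w_\sigma$.

(c) For proper $\mu$ we have $L=\sum_x(p_x-q_x)$. ∎

**Example 4 (an untried action).** Suppose two deterministic computable environments agree on the history so far, but predict different percepts after an untried action $a$. Their geometric mean predicts the history perfectly and falls silent after $a$. It is one of the hypotheses in $\xi$, so the disagreement shows up as loss at $a$. Theorem 3(a) makes this comparison between the truth and $\xi$ itself.

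**Implications.** Let any policy generate the history in a computable environment $\mu$. By (1), $\kappa$ is almost surely bounded along it. So, for any sequence of contemplated policies and horizons, the error tends to zero if and only if the loss does. No death is possible in $\mu$, and what the loss tracks is error. Taking $|\mathcal A|=1$ gives the same conclusion for Solomonoff induction.

The proof uses that $\xi$ is a mixture, and dominance alone would not suffice. The Solomonoff normalization of $\xi$ dominates every l.s.c. environment and has no loss.

## 5 Value Functions under Ignorance

We now give the unpredicted part of a history a reward rate of its own.

**Definition 5 ($\mathrm{AIXI}_\beta$).** A *schedule* is a real sequence $\beta$ with $\beta_t\Gamma_t\to0$. For $\omega\in\mathcal H^\infty$ and $h\in\mathcal H^{t-1}$, let
$$u_\beta(\omega)=\sum_{k\ge1}\gamma_k\,r(\omega_{1:k}),\qquad u_\beta(h)=\sum_{k<t}\gamma_k\,r(h_{1:k})+\beta_t\Gamma_t.$$
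$\mathrm{AIXI}_\beta$ is any deterministic policy that maximizes the conditional $\xi$-expectation of $u_\beta$ at every history.

The utility $u_\beta$ is bounded and continuous, and adding a constant makes it nonnegative. So this is a utility-based AIXI in the sense of [WH25]. The influence of the distant future on $u_\beta$ vanishes uniformly, so choosing an action of maximal optimal value at each history gives such a policy. Since $\xi>0$, any deterministic maximizer of prior expected utility agrees with one of these policies on all histories it can generate.

Subtracting the past rewards from the conditional expected utility and dividing by $\Gamma_t$ gives
$$U_\beta^\pi(h)=V_\xi^\pi(h)+G_\beta^\pi(h),\qquad G_\beta^\pi(h)=\sum_{n\ge0}\beta_{t+n}\frac{\Gamma_{t+n}}{\Gamma_t}\big(L_{n+1}^\pi(h)-L_n^\pi(h)\big).$$

**Familiar schedules.** Suppose rewards are standard and include $0$ and $1$. Then $\beta\equiv0$ gives the recursive value, which [WH25] identifies with the Choquet integral, the minimum over the credal set. The schedule $\beta\equiv1$ gives the maximum over the credal set. Any constant schedule $\beta\equiv b$ gives the original AIXI with its rewards shifted by $-b$.

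Allowing history-dependent rewards covers all continuous utilities on infinite histories.

**Lemma 6 (continuous utilities are returns).** *Suppose that, for each $t$, the function $u:\mathcal H^\infty\to\mathbb R$ varies by at most $\Gamma_t$ on every cylinder of length $t-1$. Then $u(\omega)=c+\sum_k\gamma_kr(\omega_{1:k})$ for some constant $c$ and some $r:\mathcal H^*\to[0,1]$.*

**Proof.** We choose numbers $c(h)$ with $u(h\mathcal H^\infty)\subseteq[c(h),c(h)+\Gamma_t]$ for $h\in\mathcal H^{t-1}$. Start with $c(\epsilon)=\inf u$. For a one-step extension $h'$ of $h$, put
$$c(h')=\max\{c(h),\ \sup u(h'\mathcal H^\infty)-\Gamma_{t+1}\}.$$
Both terms are at most $\inf u(h'\mathcal H^\infty)$, so the inclusion is preserved. Moreover $0\le c(h')-c(h)\le\gamma_t$. Choose $r(h')\in[0,1]$ with $\gamma_tr(h')=c(h')-c(h)$. The claim follows since $\Gamma_t\to0$. ∎

By compactness, every continuous $u$ satisfies the hypothesis for some discount sequence.

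For a nonnegative schedule, write $b_t=\inf_{k\ge t}\beta_k$.

**Theorem 7 (confidence intervals for all policies).** *Let $\mu$ be an l.s.c. environment and let $h\in\mathcal H^{t-1}$ have $\mu(h)>0$. For every policy $\pi$,*
$$|V_\mu^\pi(h)-V_\xi^\pi(h)|\le2\sqrt{\kappa(h)\,G_1^\pi(h)}.$$
*If $\beta$ is a nonnegative schedule with $b_t>0$, then*
$$U_{-\beta}^\pi(h)-\frac{\kappa(h)}{b_t}\ \le\ V_\mu^\pi(h)\ \le\ U_\beta^\pi(h)+\frac{\kappa(h)}{b_t}. \tag{3}$$

**Proof.** Exchanging the order of summation gives $G_1^\pi=\sum_{n\ge0}(\gamma_{t+n}/\Gamma_t)L^\pi_{n+1}$. Rewards lie in $[0,1]$, so Theorem 3(a) and Jensen's inequality give
$$|V_\mu^\pi-V_\xi^\pi|\le\sum_{n\ge0}\frac{\gamma_{t+n}}{\Gamma_t}\,d^\pi_{n+1}(\mu,h)\le2\sqrt{\kappa G_1^\pi}.$$
Finally, $2\sqrt{\kappa G_1^\pi}\le b_tG_1^\pi+\kappa/b_t\le G_\beta^\pi+\kappa/b_t$. ∎

For proper $\mu$, (1) shows that with probability at least $1-\delta$ we have $\kappa\le2/(w_\rho\sqrt\delta)$ at all times.

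**Note on the credal interval.** The interval $[U_0^\pi,U_1^\pi]$ has width $G_1^\pi$, whereas the error bound has order $\sqrt{G_1^\pi}$. Expected utility is linear in the loss, and an accurate linear upper bound on a square root near zero needs a large slope. This is why we let $\beta$ leave the reward range.

## 6 AIXI with a Growing Value of Ignorance

Put
$$s_k=\Gamma_k\sum_{t\le k}\frac1{t\,\Gamma_t}.$$
Call a nonnegative sequence $\beta$ *admissible* if $\beta_k\to\infty$ and $\sup_k\beta_ks_k<\infty$. Such a sequence is a schedule, because $s_k/\Gamma_k\to\infty$.

**Theorem 8 (optimality for every universal mixture).** *Let $\xi$ be any universal mixture and $r:\mathcal H^*\to[0,1]$ any reward function.*

*(a) If $\beta$ is admissible, then $\mathrm{AIXI}_\beta$ is weakly asymptotically optimal.*

*(b) Suppose discounting is geometric and $\beta_t=\sqrt{(1-\gamma)t}$. In every computable environment $\mu$, $\mathrm{AIXI}_\beta$ has $\mathrm{Reg}_T=O(\sqrt T)$ almost surely, and for all $T$,*
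$$\mathbb E\,\mathrm{Reg}_T\le\Big(\frac3{w_\mu}+\frac8{w_\rho}\Big)\sqrt{\frac T{1-\gamma}}.$$
*For the conventional weights, the bound is $O\big(2^{K(\mu)}\sqrt{T/(1-\gamma)}\big)$.*

We first show when admissible schedules exist. Measure the effective horizon by the halving time $H_t=\min\{n:\Gamma_{t+n}\le\Gamma_t/2\}$.

**Lemma 9 (admissible schedules).** *If $H_t=o(t)$, then $\beta_k=1/s_k$ is admissible. Under geometric discounting, a nonnegative $\beta$ is admissible if and only if $\beta_t\to\infty$ and $\beta_t=O(t)$.*

**Proof.** For the first claim we need $s_k\to0$. Given $\delta>0$, choose $t_0$ with $H_t\le\delta t$ for all $t\ge t_0$. Split $[t_0,k]$ into the intervals on which $2^j\le\Gamma_t/\Gamma_k<2^{j+1}$, for $j\ge0$. If the $j$th interval starts at $t$, it has at most $H_t\le\delta t$ elements, so it contributes at most $\delta2^{-j}$ to $s_k$. The terms with $t<t_0$ vanish as $k\to\infty$. Hence $\limsup s_k\le2\delta$.

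For geometric discounting, the inequality $k/t\le1+k-t$ gives $1\le ks_k\le\sum_{j\ge0}(j+1)\gamma^j$. ∎

Theorem 8 follows once we know that every policy shrinks its own interval (3). Denote the width of that interval, truncated at one, by
$$W^\tau(h_{<t})=\min\big\{1,\ 2G_\beta^\tau(h_{<t})+2\kappa(h_{<t})/b_t\big\},$$
with $W^\tau=1$ if $b_t=0$.

**Lemma 10 (on-policy widths).** *Let any policy $\tau$ generate the history in a computable environment $\mu$, and let $S_T=\sum_{t\le T}W^\tau(h_{<t})$. If $\beta$ is admissible, then $S_T/T\to0$ almost surely. In the setting of Theorem 8(b), $S_T$ satisfies both bounds stated there for $\mathrm{Reg}_T$.*

**Proof.** Write $G_t=G_\beta^\tau(h_{<t})$ and $\kappa_t=\kappa(h_{<t})$. By (1), $\sup_t\kappa_t<\infty$ almost surely and $\mathbb E\kappa_t\le2/w_\rho$. Let
$$\lambda_k=\sum_{h\in\mathcal H^{k-1}}\xi^\tau(h)-\sum_{h\in\mathcal H^k}\xi^\tau(h).$$
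These numbers are nonnegative and sum to at most one. Since $\mu^\tau\le\xi^\tau/w_\mu$,
$$\mathbb EG_t\le\frac1{w_\mu}\sum_{h\in\mathcal H^{t-1}}\xi^\tau(h)\,G_\beta^\tau(h)=\frac1{w_\mu\Gamma_t}\sum_{k\ge t}\beta_k\Gamma_k\lambda_k.$$
Consequently, for any numbers $c_t\ge0$,
$$\mathbb E\sum_tc_tG_t\le\frac1{w_\mu}\sup_k\ \beta_k\Gamma_k\sum_{t\le k}\frac{c_t}{\Gamma_t}. \tag{4}$$

*Admissible schedules.* With $c_t=1/t$, inequality (4) shows that $\sum_tG_t/t<\infty$ almost surely. Kronecker's lemma gives $\frac1T\sum_{t\le T}G_t\to0$. Also $\kappa_t/b_t\to0$ almost surely. Hence $S_T/T\to0$.

*The almost sure rate.* Let discounting be geometric, $N=1/(1-\gamma)$, and $\beta_t=b_t=\sqrt{t/N}$. With $c_t=t^{-1/2}$, the supremum in (4) is at most $\sum_{j\ge0}\gamma^j\sqrt{j+1}<\infty$. So, almost surely,
$$\sum_{t\le T}G_t\le\sqrt T\sum_{t\ge1}G_t/\sqrt t=O(\sqrt T).$$
The sum of the terms $\kappa_t/b_t$ is also $O(\sqrt T)$.

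*The expected rate.* If $T<N$, then $S_T\le T\le\sqrt{NT}$ and we are done. Otherwise take $c_t=1$ for $t\le T$ and $c_t=0$ afterward. Since $j\gamma^j\le N$, the supremum in (4) is at most
$$\sup_{j\ge0}\gamma^j\sqrt{N(T+j)}\le\sqrt{N(T+N)}\le\sqrt{2NT}.$$
Moreover $\sum_{t\le T}1/b_t\le2\sqrt{NT}$. Thus $\mathbb ES_T\le(2\sqrt2/w_\mu+8/w_\rho)\sqrt{NT}$. ∎

**Proof of Theorem 8.** Let $\pi=\mathrm{AIXI}_\beta$ and suppose $b_t>0$. For every policy $\pi'$, inequality (3) and the optimality of $\pi$ give
$$V_\mu^{\pi'}\le U_\beta^{\pi'}+\frac\kappa{b_t}\le U_\beta^\pi+\frac\kappa{b_t}\le V_\mu^\pi+2G_\beta^\pi+\frac{2\kappa}{b_t}.$$
Hence $\Delta_t\le W^\pi(h_{<t})$, which also holds trivially when $b_t=0$. Apply Lemma 10 with $\tau=\pi$. ∎

The lower endpoint of (3) gives a guarantee for pessimism. Suppose that an arbitrary policy, such as a human operator, has acted so far, and that we consider handing control to the agent. Cohen and Hutter [CH20] and Ebtekar and Cohen [EC26] prove related guarantees for agents that defer to a mentor.

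**Theorem 11 (conservative AIXI).** *Let $\beta$ be admissible and $\pi=\mathrm{AIXI}_{-\beta}$. Let any policy $\tau$ generate the history in a computable environment $\mu$. Then, almost surely,*
$$\sum_{t\le T}\max\big\{0,\ V_\mu^\tau(h_{<t})-V_\mu^\pi(h_{<t})\big\}=o(T).$$
*In the setting of Theorem 8(b), this sum satisfies both bounds stated there.*

**Proof.** When $b_t>0$, inequality (3) gives
$$V_\mu^\pi\ge U_{-\beta}^\pi-\frac\kappa{b_t}\ge U_{-\beta}^\tau-\frac\kappa{b_t}\ge V_\mu^\tau-2G_\beta^\tau-\frac{2\kappa}{b_t}.$$
So each term is at most $W^\tau(h_{<t})$, and Lemma 10 applies. ∎

**Note on the original AIXI.** Take geometric discounting and $\beta\equiv b>0$. Inequality (4) with $c_t=1$ gives $G_t\to0$ almost surely. Since $\kappa_t$ converges, the proof of Theorem 8 and Fatou's lemma give
$$\mathbb E\limsup_t\Delta_t\le\frac4{b\,w_\rho}.$$
This is a value bound for the unmodified AIXI with rewards in $[-b,1-b]$.

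**Note on computability.** In Theorem 8(b), suppose $\gamma$ and $r$ are computable. Then $u_\beta$ is computable, and truncating the planning horizon changes values by a computably small amount. The optimal action values can therefore be computed with a halting oracle. Choosing at time $t$ an action within $2^{-t}$ of the best costs at most $2^{1-t}$ in $U_\beta$. So a limit computable policy satisfies the regret bounds with an additional $2$. No computable deterministic policy is weakly asymptotically optimal [LH11, Thm. 8].

## 7 Limits

In this section $\{0,1\}\subseteq\mathcal A$, and rewards are standard and include $0,\frac12,1$. The environments we construct emit a constant observation.

**Bounded schedules.** Definition 5 makes sense with any strictly positive environment $\zeta$ in place of $\xi$. The following theorem adapts the argument of Orseau [Ors10, Ors13]. It covers the Choquet agent and its optimistic counterpart. It also covers every normalization of $\xi$, meaning every proper $\zeta\ge\xi$.

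**Theorem 12 (bounded schedules fail).** *Let discounting be geometric and let $\beta$ be bounded and nonnegative. Let $\zeta$ be any environment, not necessarily l.s.c., with $\zeta\ge c\xi$ for some $c>0$. Then $\mathrm{AIXI}_\beta$ with belief $\zeta$ is not weakly asymptotically optimal.*

**Proof.** Call the policy $\pi$, and define $U,G,L,d$ using $\zeta$. Choose a rational $0<\theta\le\gamma$ and put $p_m=\theta^m/2$. In the environment $\mu_m$, action $0$ yields reward $1$ with probability $p_m$ and reward $0$ otherwise. All other actions yield $0$.

The mixture $\sum_{m\ge1}\mu_m/(m(m+1))$ is computable. So $\zeta\ge c_m\mu_m$, where $c_m=c'/(m(m+1))$ for some $c'>0$. Fix $m$ with $\gamma^m<c_m/2$.

By (1), with $\mu_m^\pi$-probability at least $\frac12$ we have $\zeta(h_{<t})\le2\mu_m(h_{<t})$ for all $t$. Let $\pi_0$ always play $0$. On this event, since $\beta\ge0$,
$$U_\beta^\pi(h_{<t})\ge V_\zeta^{\pi_0}(h_{<t})\ge c_m\frac{\mu_m(h_{<t})}{\zeta(h_{<t})}\,p_m\ge\frac{c_mp_m}2.$$

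The Blackwell–Dubins theorem [BD62] states that if $P\ll Q$, then their conditional laws given the past merge in total variation $P$-almost surely. Apply it to $\mu_m^\pi$ and the measure defined by $\zeta^\pi(\cdot|\epsilon)$, padding finite histories with a new symbol. It gives $\sup_nd_n^\pi(\mu_m,h_{<t})\to0$. Since $L\le d$ and $\beta$ is bounded, $U_\beta^\pi-V_{\mu_m}^\pi\to0$ almost surely. Hence there is a time $t_0$ such that, with positive probability,
$$V_{\mu_m}^\pi(h_{<t})>\gamma^mp_m\qquad\text{for all }t\ge t_0. \tag{5}$$

Call $m$ consecutive plays of action $1$, starting at a time $t\ge t_0$, a *run*. Both $\pi$ and the response to action $1$ are deterministic. So if a run starts at $t$, it is certain given $h_{<t}$, and $V_{\mu_m}^\pi(h_{<t})\le\gamma^mp_m$. By (5), the event $F$ that no run occurs has positive probability.

Let $\mu$ agree with $\mu_m$ until a run is completed and pay $1$ forever afterward. This environment is computable, and $\mu^\pi(F)=\mu_m^\pi(F)>0$. For $t\ge t_0$,
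$$V_\mu^*(h_{<t})\ge\gamma^m\ge2p_m,\qquad V_\mu^\pi(h_{<t})\le p_m+\mu^\pi(F^c\mid h_{<t}).$$
By Lévy's zero–one law, the last term tends to zero almost surely on $F$. Thus $\liminf_t\Delta_t\ge p_m$ with positive probability. ∎

Combining this with Theorem 8 and Lemma 9 gives a criterion that does not depend on the prior.

**Corollary 13.** *Let discounting be geometric, and let $\beta$ be nonnegative and nondecreasing with $\beta_t=O(t)$. For every universal mixture, $\mathrm{AIXI}_\beta$ is weakly asymptotically optimal if and only if $\beta$ is unbounded.*

**Discounting.** Lattimore and Hutter [LH11] showed that no deterministic policy is weakly asymptotically optimal when $\Gamma_t=1/t$. They expected the same whenever the horizon is linear infinitely often. A variant of their argument confirms this and shows that Theorem 8 covers every feasible computable discount function.

**Theorem 14 (the horizon condition is exact).** *Suppose $t\mapsto\Gamma_t$ is computable. The following are equivalent.*

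1. *$H_t=o(t)$.*
2. *For some computable schedule $\beta$, $\mathrm{AIXI}_\beta$ is weakly asymptotically optimal for every universal mixture.*
3. *Some deterministic policy is weakly asymptotically optimal.*

**Proof.** Lemma 9 and Theorem 8 give $1\Rightarrow2$, and $2\Rightarrow3$ is immediate.

Suppose 1 fails. Then for some rational $\delta>0$, infinitely many $t$ satisfy $\Gamma_{t+2\lceil\delta t\rceil}>\Gamma_t/2$. This condition is semidecidable, so we can compute such times $t_1<t_2<\cdots$ with $\Gamma_{t_{i+1}}<\Gamma_{t_i}/4$. Put $m_i=\lceil\delta t_i\rceil$ and split round $i$ into
$$I_i=[t_i,\,t_i+m_i),\qquad J_i=[t_i+m_i,\,t_i+2m_i),\qquad P_i=[t_i+2m_i,\,t_{i+1}).$$
For $t\in I_i\cup J_i$, the total discount on $P_i$ exceeds $\Gamma_t/4$. Also $m_i/(t_i+2m_i)\ge\delta/(1+2\delta)$.

Say that the agent *commits* in round $i$ if it plays $1$ throughout $J_i$. Let $\mu$ pay $0$ outside the intervals $P_i$. Throughout $P_i$, it pays $0$ if the agent committed in that round and $\frac12$ otherwise.

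If a deterministic policy commits in round $i$, then $\Delta_t\ge\frac18$ throughout $J_i$. So a weakly asymptotically optimal deterministic policy never commits in $\mu$ from some round $i_0$ on.

Let $\mu'$ differ from $\mu$ by paying $1$ throughout $P_i$ after a commitment in a round $i\ge i_0$. The policy generates the same history in $\mu'$, where $\Delta_t\ge\frac18$ throughout $I_i$ for all $i\ge i_0$. Both environments are computable, so 3 fails. ∎

**Rates.** The last bound uses the standard two-point method. It applies to randomized policies, and it allows the constants to depend on the environment.

**Theorem 15 ($\sqrt T$ is optimal).** *Let discounting be geometric, and let $f>0$ be computable with $f(T)=o(\sqrt T)$. There are two computable environments such that no policy has $\mathrm{Reg}_T=O(f(T))$ almost surely in both, and no policy has $\mathbb E\,\mathrm{Reg}_T=O(f(T))$ in both.*

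**Proof.** Compute times $0=T_0<T_1<\cdots$ with $T_j\ge2T_{j-1}$ and $f(T_j)<4^{-j}\sqrt{T_j}$ for $j\ge1$. For $T_{j-1}<t\le T_j$, put $\delta_t=2^{-j}/(4\sqrt{T_j})$. Then $\delta_t\le\frac18$ and $\sum_t\delta_t^2\le\frac1{48}$.

In $\mu_\pm$, rewards are Bernoulli, with mean $\frac12\pm\delta_t$ after action $1$ and mean $\frac12\mp\delta_t$ after any other action. Under any policy, step $t$ contributes
$$2\delta_t\ln\frac{1+2\delta_t}{1-2\delta_t}\le11\delta_t^2$$
to the relative entropy of the two laws. By Pinsker's inequality, their total variation distance is at most $\frac12$. They therefore have a common part of mass at least $\frac12$.

Each action is suboptimal in one of the two environments. So the two value gaps at time $t$ sum to at least $2(1-\gamma)\delta_t$. On every history in their common support, the two regrets at time $T_j$ then sum to at least
$$(1-\gamma)\,2^{-j-2}\sqrt{T_j}\ \ge\ (1-\gamma)\,2^{j-2}f(T_j).$$
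Both claims follow by restricting to the common part of the two laws. ∎

**Note on the exponent.** The square root in Theorem 3 is also necessary. Use $\mu_\pm$ with $\delta_t=c/(\sqrt t\,\ln(t+1))$ for a small rational $c>0$, and fix a policy. The two one-step errors sum to at least $4\delta_t$. The one-step losses are almost surely summable in either environment, since their expected sum is at most $\sum_t\lambda_t/w_{\mu_\pm}$. If the error were almost surely $O(L^\alpha)$ in both for some $\alpha>\frac12$, then $\sum_t\delta_t^{1/\alpha}$ would converge, which it does not.

## 8 Discussion

Theorem 3 gives quantitative support to the interpretation proposed in [WH25]. In a computable environment, the semimeasure loss of a universal mixture almost surely vanishes along a sequence of predictions exactly when their errors do. Normalization removes this signal. The Choquet integral keeps it, but gives it too little weight to guarantee exploration. A suitably growing positive weight yields a weakly asymptotically optimal agent, and the corresponding negative weight yields a conservative one. On all infinite histories, both have the same utility as the original AIXI.

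These guarantees have limits. The true environment must be computable and must not terminate, so a real death has to be modeled as an absorbing state. If actual termination were available, the optimistic agent would have an incentive to seek it, as in [MEH16]. Regret is measured from the agent's own history, so it gives no protection against traps, a problem shared by asymptotically optimal agents in general [CCH21]. Our constants are exponential in $K(\mu)$.

Two ranges of schedules remain unclassified under geometric discounting. We do not know whether every nondecreasing schedule that is not $O(t)$ fails for some universal mixture. Theorem 12 also leaves out negative schedules, which include the original AIXI with rewards bounded away from zero.
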